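\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Red}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}[1][Proof]{\par\smallskip\textit{#1:} }{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{Bounded Worst-Case Delay at Zero Redundancy:\\ When Is It Possible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arithmetic coding attains the entropy of a memoryless source with a
delay that is bounded on average, but usually not in the worst case.
We determine when zero redundancy and a bounded worst-case delay can
be had together. For a non-dyadic memoryless source of finite entropy
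over a countable alphabet, this is possible if and only if, for some
$m$, every number in $[0,1]$ is the probability of an event concerning
$m$ letters. For the least such $m$, the least delay lies between
$m/2$ and $6m-1$, and the upper bound is met by an infinite-precision
arithmetic coder that merely reorders blocks. No finite alphabet
satisfies the condition, but all geometric, Poisson and uniformly
quantized Gaussian sources do. For a geometric source whose most
likely letter has probability at most $1/4$, the least delay is
exactly two letters. The characterization extends to stationary
ergodic sources of finite letter entropy, apart from a class that
generalizes the dyadic sources.
\end{abstract}

\section{Introduction}
Elias' arithmetic coder \cite{jelinek} works sequentially and never
spends more bits on a sequence than its self-information. The price is
delay. A letter can be decoded only after an unpredictable number $D$
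of later letters have entered the encoder.

Gallager \cite{gallager}, and Savari and Gallager \cite{savari},
showed that $D$ has a bounded mean for a memoryless source over a
finite alphabet. Shayevitz, Zamir and Feder \cite{szf} traced the
delay to an explicit countable set of points that future source
intervals must avoid, and obtained
\begin{equation*}
\Pr(D>d)\le 4\alpha^d\big(1+d\log(1/\alpha)\big),
\end{equation*}
where $\alpha$ is the largest letter probability. A hard limit
$D\le d$ is customarily enforced by flushing the encoder, which costs
rate. Shayevitz, Meron, Feder and Zamir \cite{smfz} studied the least
redundancy $\Red(d)$ of any sequential code obeying such a limit. For
a finite alphabet $\X$ they proved, to first order in the exponent,
\begin{equation*}
(p_{\min}/|\X|)^{8d}\lesssim\Red(d)\lesssim 2^{-dH_2}.
\end{equation*}
Here $H_2$ is the R\'enyi entropy of order two, and the lower bound
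holds for almost all sources.

These results suggest that, dyadic sources aside, one must choose
between coding at the entropy and having a hard limit on the delay.
The classical codes for infinite alphabets leave the same impression.
Optimal prefix codes are known for geometric sources
\cite{golomb,gvv}, for two-sided geometric sources \cite{msw} and, for
certain parameters, for pairs of geometric letters \cite{bcsv}. Like
all block codes, they have positive redundancy unless the source is
dyadic.

We show that the choice is often unnecessary, and determine when. The
deciding property is that for some $m$,
\begin{equation}\label{eq:cond}
\Pr\big(P(X^m)\le\eps\big)\ge\eps\qquad\text{for all }0<\eps<1 .
\end{equation}
Equivalently, every number in $[0,1]$ is the probability of some set
of $m$-letter words. Let $m^*$ be the least such $m$, and let $d^*$ be
the least $d$ with $\Red(d)=0$. Either may be infinite. Theorem
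\ref{thm:main} (section \ref{sec:memoryless}) states that
\begin{equation*}
m^*/2\le d^*\le 6m^*-1
\end{equation*}
for every non-dyadic memoryless source of finite entropy. The direct
part arranges the source intervals so that the points of \cite{szf}
are avoided with certainty. The converse applies to all sequential
codes.

Theorem \ref{thm:basis} (section \ref{sec:checking}) relates
(\ref{eq:cond}) to additive number theory, and verifies it for the
standard distributions on the integers. In section
\ref{sec:improving} we give codes of shorter delay (Theorem
\ref{thm:short}) and a second converse (Theorem \ref{thm:count}).
Together they yield
\begin{equation*}
d^*=2
\end{equation*}
for every one-sided or two-sided geometric source with
$\alpha\le1/4$. For these sources, two letters of delay remove the
entire redundancy of the Golomb-type codes, and one letter does not.
Finally, Theorem \ref{thm:memory} (section \ref{sec:memory}) extends
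the characterization to stationary ergodic sources of finite letter
entropy that are not essentially dyadic, in a sense defined there. As
in Elias' original scheme, all our codes use exact real arithmetic.

\section{Sequential Coding in a Nutshell}\label{sec:prelim}
The alphabet $\X$ is finite or countable. We write $P(x)$ for the
probability of a word $x$, and $P(B)$ for that of a set of words of
equal length. Only words of positive probability need to be encoded.
Until section \ref{sec:memory} the source is memoryless, with positive
letter probabilities $p_a$, with $\alpha=\max p_a<1$, and with finite
entropy $H$. We use $\log$ for base 2, and a \emph{power of two} is a
number $2^j$ with $j\in\Z$. The source is \emph{dyadic} if every $p_a$
is a power of two. It is \emph{lattice} if, for some integer $g\ge1$,
every $g\log p_a$ is an integer.

A string of $k$ bits represents a \emph{binary interval}
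$[i2^{-k},(i+1)2^{-k})\subseteq[0,1)$. An \emph{encoder} assigns to
each word $x$ a string of $\ell(x)$ bits, with binary interval
$\J(x)$, such that $\J(xa)\subseteq\J(x)$. It has \emph{delay at most
$d$} if for all $n$,
\begin{equation}\label{eq:delay}
\J(x^{n+d})\cap\J(y^{n+d})=\emptyset\quad\text{whenever }x^n\ne y^n .
\end{equation}
Thus the bits emitted by time $n+d$ reveal $x^n$, even to a decoder
that does not see the source clock. Taking the infimum over such
encoders, we set
\begin{equation*}
\Red(d)=\inf\,\liminf_{n\to\infty}\ \frac1n\E\,\ell(X^n)-H .
\end{equation*}
An encoder is \emph{perfect} if $\ell(x)\le\log(1/P(x))$ for every
word $x$. A dyadic source has a perfect encoder of zero delay.

We use the following representation from \cite{smfz}. For an encoder
of delay at most $d$, let
\begin{equation*}
S(x)=\bigcup_{w\in\X^d}\J(xw),\qquad \mu(x)=|S(x)|,
\end{equation*}
and $\mu(u|x)=\mu(xu)/\mu(x)$, where $\mu$ vanishes on words of
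probability zero. Then $S(xa)\subseteq S(x)\subseteq\J(x)$. By
(\ref{eq:delay}), distinct words of equal length have disjoint sets
$S$. So $\mu(\cdot|x)$ has total mass at most one on the words of any
given length. Since $\mu(x^n)\ge2^{-\ell(x^{n+d})}$, telescoping over
blocks of $\nu$ letters gives
\begin{equation}\label{eq:chain}
\sum_{j=0}^{k-1}\E\,\Delta_\nu\big(P\,\big\|\,\mu(\cdot|X^{j\nu})\big)
\le\E\,\ell(X^{k\nu+d})-k\nu H .
\end{equation}
Here $\Delta_\nu\ge0$ is the Kullback--Leibler divergence on words of
length $\nu$. In particular $\Red(d)\ge0$, with equality if there is a
perfect encoder of delay at most $d$.

\section{Memoryless Source}\label{sec:memoryless}
\begin{theorem}\label{thm:main}
\textit{For every non-dyadic memoryless source of finite entropy,
\begin{equation}\label{eq:main}
m^*/2\le d^*\le6m^*-1 .
\end{equation}
If $m^*$ is finite, there is a perfect encoder of delay at most
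$6m^*-1$. It is an arithmetic coder on blocks of $3m^*$ letters, in
which the order of the blocks depends on the past.}
\end{theorem}

Whenever a distribution is listed as $q_1\ge q_2\ge\cdots>0$, we write
$T_k=\sum_{i\ge k}q_i$. For the distribution of $m$-letter words,
(\ref{eq:cond}) is equivalent to
\begin{equation}\label{eq:kakeya}
q_k\le T_{k+1}\qquad\text{for all }k .
\end{equation}
In one direction let $\eps$ increase to $q_k$, and in the other
consider the last $k$ with $q_k>\eps$. Kakeya's theorem \cite{kakeya}
says that (\ref{eq:kakeya}) holds if and only if the subsums of
$\sum q_k$ fill $[0,1]$. This is the second form of the condition
given in the introduction. It always fails for a finite alphabet.

\textit{Example: Take the geometric source $p_k=\alpha r^k$, $k\ge0$,
with $\alpha=1-r$. There are $\binom{k+m-1}{m-1}$ words of length $m$
and probability $\alpha^mr^k$. Relative to one such word, the less
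likely words have total weight
\begin{equation*}
\sum_{j\ge1}\binom{k+j+m-1}{m-1}r^j\ge\alpha^{-m}-1,
\end{equation*}
with equality for $k=0$. Hence $m^*=\lceil1/\log(1/\alpha)\rceil$.}

The idea of the proof is as follows. Call the maximal binary
subintervals of an interval $\I$ its \emph{bins}. Their endpoints are
the points identified in \cite{szf}. A sequence with source interval
$\I$ is decoded as soon as a later source interval falls inside a bin
of $\I$. We therefore try to pack the intervals of all possible next
blocks into the bins, with nothing left over. This means satisfying
infinitely many exact equations, but a greedy rule does it when there
are enough unlikely blocks. Conversely, codes of vanishing redundancy
yield exact packings in the limit. Two consecutive packings divide a
binary interval into infinitely many binary intervals, and such a
division must have mass at every small scale.

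The first two lemmas serve the direct part.

\begin{lemma}\label{lem:bins}
\textit{(a) Let $b_1,b_2,\ldots$ be distinct positive numbers whose
ratios are powers of two, with sum $L$. For $0<p\le L$,
\begin{equation*}
\sum_j\min(b_j,p)\le p\big(1+\log(L/p)\big).
\end{equation*}
(b) Let $b_j$ be the lengths of the bins of an interval $\I$, divided
by $|\I|$. Then $\sum b_j=1$, and for $0<p\le1/4$,
\begin{equation*}
\sum_j\min(b_j,p)\le2p\log(1/p).
\end{equation*}}
\end{lemma}
\begin{pf}
(a) Let $\delta\in[p,2p)$ be such that $\delta/b_1$ is a power of two.
Suppose $k$ of the numbers are at least $\delta$, and let $xp$ be the
sum of the others. Then $xp\le\delta$, the left-hand side equals
$p(k+x)$, and
\begin{equation*}
L/p\ge(2^k-1)\max(1,x)+x .
\end{equation*}
If $1\le x<2$, this equals $2^kx\ge2^{k+x-1}$. If $x<1$, then $k\ge1$
because $L\ge p$, and $2^k-1+x\ge2^{k-1}(1+x)\ge2^{k+x-1}$. In both
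cases $k+x\le1+\log(L/p)$.

(b) The claim is clear if $\I$ is binary. Otherwise, as in \cite{szf},
cut $\I$ at the midpoint of the smallest binary interval containing
it. The bin lengths on either side are the terms of the binary
expansion of the length of that side. Let $L_1+L_2=1$ be the relative
lengths of the sides. If both are at least $p$, apply (a) to each and
use $L_1L_2\le1/4$. If one is below $p$, the sum is at most
$p(2+\log(1/p))\le2p\log(1/p)$.
\end{pf}

A \emph{packing} of a distribution $(q_k)$ into capacities $(b_j)$,
with $\sum b_j=1$, assigns each $k$ to some $j$ so that the $q_k$
assigned to $j$ sum to exactly $b_j$. Call a distribution \emph{fine}
if for all $0<\eps<1$,
\begin{equation}\label{eq:fine}
\sum_{k:\,q_k\le\eps}q_k\ge
\eps\Big(1+\ln\frac1\eps+\frac12\ln^2\frac1\eps\Big).
\end{equation}
The right-hand side is the distribution function of a product of three
independent uniform variables on $[0,1]$.

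\begin{lemma}\label{lem:pack}
\textit{A packing exists if $T_k>\sum_j\min(b_j,q_k)$ for every $k$.
In particular, a fine distribution can be packed into the relative bin
lengths of any interval.}
\end{lemma}
\begin{pf}
Place $q_1,q_2,\ldots$ in turn, each in the first bin with enough
room. Just before step $k$ the total room is $T_k$. If $q_k$ fitted
nowhere, the room in bin $j$ would be at most $\min(b_j,q_k)$,
contradicting the hypothesis. So the process never stops, and since
$T_k\to0$, every bin is filled exactly.

For a fine distribution, put $y=\ln(1/q_k)$ and let $\eps$ increase to
$q_k$ in (\ref{eq:fine}). This gives
\begin{equation}\label{eq:tail}
T_k\ge q_k(2+y+y^2/2).
\end{equation}
For $k=1$ it reads $e^y-y-y^2/2\ge2$. The left-hand side is increasing
and is less than $2$ at $y=\ln4$, so $q_1<1/4$. Moreover
$2+y+y^2/2\ge3y>2\log(1/q_k)$. Now use Lemma \ref{lem:bins}(b).
\end{pf}

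For the converse, fix $d$. With section \ref{sec:memory} in mind, let
$Q$ be any probability law on infinite sequences. Convergence of laws
will mean convergence of the probability of each word. Define $\Xi(Q)$
as the set of all $\xi>0$ with the following property:
\begin{quote}
For every word $u$ with $Q(u)>0$, including the empty word, the words
$uw$ with $w\in\X^d$ and $Q(uw)>0$ can be partitioned into classes $B$
for which $\xi Q(B)$ is a power of two.
\end{quote}
This set is invariant under multiplication by powers of two.

\begin{lemma}\label{lem:limit}
\textit{(a) If $Q_\nu\to Q$, $\xi_\nu\in\Xi(Q_\nu)$ and
$\xi_\nu\to\xi>0$, then $\xi\in\Xi(Q)$.}

\textit{(b) Suppose that for each $\nu$ there are an encoder of delay
at most $d$, with measure $\mu_\nu$, and a word $x_\nu$, such that
$\Delta_\nu(Q\,\|\,\mu_\nu(\cdot|x_\nu))\to0$. Then $\Xi(Q)$ is not
empty.}
\end{lemma}
\begin{pf}
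Both parts rest on one compactness argument. Fix $u$ with $Q(u)>0$,
and let $W=\{uw:w\in\X^d\}$. Suppose that weights $\lambda_\nu\ge0$ on
$W$ converge in $\ell^1$ to $\xi Q$. Suppose also that the support of
$\lambda_\nu$ is partitioned into classes whose weights are within
$o(1)$ of powers of two, uniformly over the classes.

Pass to a diagonal subsequence along which, for every two words of $W$
with positive $Q$-probability, the relation of sharing a class
stabilizes. The limit is an equivalence relation. If $B_\nu$ and $B$
are the classes of a fixed word, then $Q(B_\nu)\to Q(B)$ by dominated
convergence, and so $\lambda_\nu(B_\nu)\to\xi Q(B)>0$. A positive
limit of powers of two is a power of two. Thus $\xi$ has the required
property at $u$.

For (a), take $\lambda_\nu=\xi_\nu Q_\nu$. Convergence in $\ell^1$
follows from Scheff\'e's lemma.

For (b), we omit the index $\nu$ from $\mu$ and $x$. By Pinsker's
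inequality, the $\ell^1$ distance between $\mu(\cdot|x)$ and $Q$ on
$\X^\nu$ tends to zero. The sets $S$ are nested and disjoint, so
$\liminf\mu(v|x)\ge Q(v)$ for each fixed word $v$. As the total mass
is at most one, $\mu(\cdot|x)\to Q$ in $\ell^1$ on words of each fixed
length. Choose a power of two $c_\nu$ with $c_\nu\mu(x)\in[1,2)$, and
pass to a subsequence along which $c_\nu\mu(x)\to\xi$.

Given $u$, set $\lambda_\nu(v)=c_\nu\mu(xv)$ on $W$. The maximal
intervals among the $\J(xuw)$, $w\in\X^d$, partition $S(xu)$. For each
such interval $J$, form the class $B$ of all $uw$ with
$\J(xuw)\subseteq J$. The sets $S(xuw)$ of this class are disjoint
subsets of $J$, so $c_\nu|J|-\lambda_\nu(B)\ge0$. These differences
sum to
\begin{equation*}
c_\nu\mu(x)\Big(\mu(u|x)-\sum_{w\in\X^d}\mu(uw|x)\Big)\longrightarrow0 .
\end{equation*}
Since $c_\nu|J|$ is a power of two, the compactness argument applies
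at every $u$, and $\xi\in\Xi(Q)$.
\end{pf}

The next lemma uses the fact that an infinite sum of powers of two
whose value is a power of two has mass at every small scale. A similar
observation is used in \cite{bbcp} to study the digits of algebraic
numbers.

\begin{lemma}\label{lem:two}
\textit{If $\Xi(Q)$ contains two numbers with an irrational ratio,
then $d\ge1$ and $Q$ satisfies (\ref{eq:cond}) with $m=2d$.}
\end{lemma}
\begin{pf}
For $d=0$ the set $\Xi(Q)$ contains only powers of two, so $d\ge1$.
Let $w^*$ be a most likely word of length $d$. By assumption there is
$\xi\in\Xi(Q)$ with $\xi Q(w^*)$ irrational.

Let $B$ be the class of $w^*$ in the partition for the empty word.
Combining the partitions for all $u\in B$, we partition the
$2d$-letter extensions of $B$ into classes $C$ with $\xi Q(C)$ a power
of two. There are infinitely many of them, because a finite sum of
powers of two cannot equal $\xi Q(w^*)$.

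If $\eps\ge Q(B)$, every word of length $2d$ has probability at most
$Q(w^*)\le\eps$, and there is nothing to prove. Otherwise let $\delta$
be the least number above $\eps$ for which $\xi\delta$ is a power of
two. Then $Q(B)$ is an integer multiple of $\delta$, and so is $Q(C)$
for each of the finitely many classes with $Q(C)>\eps$. The total
probability of the remaining classes is therefore a \emph{positive}
multiple of $\delta$, and exceeds $\eps$. Every word in those classes
has probability at most $\eps$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:main}]
Assume (\ref{eq:cond}) and let $M=3m$. The condition says that
$P(X^m)$ is stochastically no larger than a uniform variable. Since
$P(X^M)$ is a product of three independent copies of it, the
distribution of $M$-letter blocks is fine.

Start from the interval $[0,1)$. Suppose that $x$ consists of whole
blocks and has an interval $\I(x)$ of length $P(x)$. By Lemma
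\ref{lem:pack}, the lengths $P(xw)$, $w\in\X^M$, can be packed into
the bins of $\I(x)$. Laying them end to end within each bin defines
disjoint intervals $\I(xw)$. At the end of each block the encoder
extends its output to the smallest binary interval containing the
source interval, and at other times it emits nothing. This encoder is
perfect. Since $\I(xw)$ lies in a bin of $\I(x)$,
\begin{equation*}
\I(xw)\subseteq\J(xw)\subseteq\I(x).
\end{equation*}
Each block is thus decoded by the end of the next one, and
(\ref{eq:delay}) holds with $d=2M-1$.

Conversely, assume $\Red(d)=0$. For each $\nu$, a suitable encoder and
a suitable $k$ make the right-hand side of (\ref{eq:chain}) smaller
than $k2^{-\nu}$. Some word $x_\nu$ then has
$\Delta_\nu(P\,\|\,\mu(\cdot|x_\nu))\le2^{-\nu}$. By Lemma
\ref{lem:limit}, $\Xi(P)$ is nonempty and closed in $(0,\infty)$.
Using the partition for $au$ as a partition for $u$ shows that
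\begin{equation}\label{eq:inv}
p_a\,\Xi(P)\subseteq\Xi(P)\qquad\text{for every letter }a .
\end{equation}
Choose $p_a$ that is not a power of two. If $p_a$ is irrational,
(\ref{eq:inv}) gives two members of $\Xi(P)$ with an irrational ratio.
If $p_a$ is rational, then $\log p_a$ is irrational. The numbers
$2^jp_a^k$, $j\in\Z$, $k\ge0$, are then dense, and
$\Xi(P)=(0,\infty)$. In both cases Lemma \ref{lem:two} gives
$m^*\le2d$.
\end{pf}

\section{Checking the Condition}\label{sec:checking}
The self-information $\log(1/P(w))$ of a word is the sum of those of
its letters. For light-tailed sources, (\ref{eq:cond}) asks that these
sums leave no gaps of more than logarithmic length. Let $N(t)$ be the
number of letters with $p_a\ge2^{-t}$.

\begin{theorem}\label{thm:basis}
\textit{Suppose there are $m$ and $c>0$ such that, for all large $t$,
some word of length $m$ has self-information in $[t,t+c\log t]$. Then
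$m^*<\infty$. If $N(t)$ grows at most polynomially, the converse also
holds.}
\end{theorem}
\begin{pf}
Fix an integer $k>c+1$ and let $t$ be large. By hypothesis there are
$\Omega(t/\log t)$ words of length $m$ with self-information at most
$t/k$. Any $k-1$ of them can be followed by one more such that the
total self-information lies in $[t,t+c\log t]$, the last word being an
unrestricted word of length $m$. Hence
\begin{equation*}
\Pr\big(P(X^{km})\le2^{-t}\big)
=\Omega\big((t/\log t)^{k-1}\,t^{-c}\,2^{-t}\big),
\end{equation*}
which exceeds $2^{-t}$ for all $t\ge t_0$. Lengthening the words only
increases the left-hand side. Any length $m'\ge km$ with
$\alpha^{m'}\le2^{-t_0}$ therefore satisfies (\ref{eq:cond}).

For the converse, at most $N(s)^m$ words of length $m$ have
probability at least $2^{-s}$. So
\begin{equation}\label{eq:light}
\Pr\big(P(X^m)<2^{-s}\big)\le\sum_{j\ge0}N(s+j+1)^m\,2^{-s-j}.
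\end{equation}
If $N(s)=O(s^A)$, this is $O(s^{Am}2^{-s})$. Take $m=m^*$ and $c>Am$.
If $[t,t+c\log t]$ contains no self-information of an $m$-letter word,
then $\Pr(P(X^m)\le2^{-t})=O(t^{Am-c}2^{-t})$. For large $t$ this
contradicts (\ref{eq:cond}).
\end{pf}

\begin{corollary}\label{cor:families}
\textit{The following memoryless sources have perfect encoders of
bounded delay: every Poisson source, every Gaussian source quantized
with a uniform step over the whole line, and every source on the
nonnegative integers with $\log(1/p_k)=ck^\beta+O(\log k)$ for some
$c,\beta>0$. On the other hand, a non-dyadic memoryless source with
$N(t)=t^{o(1)}$ has $\Red(d)>0$ for every $d$.}
\end{corollary}
\begin{pf}
For a Poisson source, and for $\beta\le1$, consecutive
self-informations near $t$ differ by $O(\log t)$.

For $\beta>1$ there is $m$ such that every large integer $n$ is a sum
of $m$ numbers $\lfloor k^\beta\rfloor$, $k\ge0$. This is Hilbert's
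theorem \cite{hilbert} for integer $\beta$ and Segal's theorem
otherwise (see \cite{desh}). The corresponding word has
self-information $cn+O(\log n)$.

For a standard Gaussian with cell boundaries $a+k\delta$, pair the
cell just above $a+k\delta$ with the cell just below $a-k\delta$. This
two-letter word has self-information $k^2\delta^2\log e+O(\log k)$,
and Lagrange's four-square theorem applies.

Finally, the hypothesis of Theorem \ref{thm:basis} requires
$N(t)^m=\Omega(t/\log t)$, which is impossible if $N(t)=t^{o(1)}$.
\end{pf}

The negative statement covers every non-dyadic source over a finite
alphabet. It also shows that an infinite alphabet is not enough by
itself, since $p_k\propto2^{-2^k}$ has $N(t)=O(\log t)$.

\section{Improving the Bounds}\label{sec:improving}
Theorem \ref{thm:main} determines $d^*$ up to an absolute constant
factor. We now sharpen both sides enough to find it exactly for some
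basic sources.

\begin{theorem}\label{thm:short}
\textit{(a) If the letter probabilities, in nonincreasing order,
satisfy
\begin{equation}\label{eq:hazard}
q_k\le T_k/4\qquad\text{for all }k,
\end{equation}
then there is a perfect encoder of delay at most $2$.}

\textit{(b) If the probabilities of the $M$-letter words satisfy
$T_k>q_k(1+\log(1/q_k))$ for all $k$, then there is a perfect encoder
of delay at most $2M-1$.}
\end{theorem}

The codes replace source intervals by \emph{regions}, by which we mean
disjoint unions of binary intervals of distinct lengths. We use the
following allocation rule, in the spirit of Knuth and Yao \cite{ky}.
If countably many positive numbers sum to the length of a binary
interval $J$, then they are the measures of disjoint regions inside
$J$. Indeed, expand each number in binary, sort all the terms in
nonincreasing order, and lay them end to end in $J$. Every term then
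occupies a binary interval.

\begin{pf}[Proof of Theorem \ref{thm:short}]
(a) Call a nonempty set of letters \emph{complete} if the probability
of each member is at most the total probability of the later members.
The alphabet itself is complete.

We claim that for every $0<s<1$, the alphabet splits into two complete
sets of probabilities $s$ and $1-s$. Take two bins with these
capacities, and put each letter in turn into the bin with more room.
Before step $k$ that bin has room at least $T_k/2\ge2q_k$, so
afterwards it has room at least $q_k$. The total room tends to zero.
Hence both bins are filled exactly, and both sets are complete.

A \emph{cell of order $n$} is an event $\{X^n=x^n,\,X_{n+1}\in R\}$
with $R$ complete, together with a region whose measure is the
probability of the event. We construct cells so that, in each order,
the events partition the source sequences and the regions are
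disjoint. In order zero, take $R=\X$ and the region $[0,1)$.

Consider a cell of order $n$, and let $J_1,J_2,\ldots$ be the
intervals of its region in decreasing order of length. Divide an
auxiliary segment of length $P(x^n)P(R)$ from left to right in two
ways. The first division uses the lengths $|J_1|,|J_2|,\ldots$. The
second uses the lengths $P(x^na)$, $a\in R$, in the given
nonincreasing order.

The piece of a letter $a$ overlaps at most two pieces of the first
division. Otherwise it would strictly contain the piece of some $J_j$.
Since $|J_j|\ge\sum_{i>j}|J_i|$, it would then be longer than
everything to its right, contradicting the completeness of $R$.

If the piece of $a$ overlaps only that of $J_j$, assign the event
$\{X^{n+1}=x^na,\,X_{n+2}\in\X\}$ to $J_j$. If it overlaps two, split
$\X$ into two complete sets $R'$ in proportion to the overlaps. Then
assign each event $\{X^{n+1}=x^na,\,X_{n+2}\in R'\}$ to the
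corresponding interval. The events assigned to $J_j$ have total
probability $|J_j|$, so the allocation rule gives them disjoint
regions inside $J_j$. These are the cells of order $n+1$.

A word $x^{n+2}$ determines a cell of order $n+1$. Let $\J(x^{n+2})$
be the interval to which that cell was assigned, and emit nothing for
words shorter than two letters. These intervals are nested, and
$|\J(x^{n+2})|\ge P(x^{n+2})$. Moreover $\J(x^{n+2})$ lies in the
region of a cell of order $n$ with prefix $x^n$. This proves
(\ref{eq:delay}) with $d=2$.

(b) Give each sequence $x$ of whole blocks a region of measure $P(x)$,
starting from $[0,1)$. By Lemmas \ref{lem:bins}(a) and \ref{lem:pack},
the lengths $P(xw)$, $w\in\X^M$, can be packed into the intervals of
this region. Let $\J(xw)$ be the interval that receives $w$, and give
$xw$ a region inside it by the allocation rule. The encoder is
perfect, and each block is decoded by the end of the next.
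\end{pf}

Under (\ref{eq:hazard}) we have $m^*=1$, so Theorem \ref{thm:main}
leaves open whether a delay of one letter suffices. A counting
argument settles this for light tails. At resolution $2^{-t}$ there
are on the order of $t$ bins, and each needs enough words to fix on
the order of $t$ binary digits.

\begin{theorem}\label{thm:count}
\textit{If a memoryless source is not lattice, $d\ge1$, and
$N(t)^d=o(t^2/\log t)$, then $\Red(d)>0$.}
\end{theorem}
\begin{pf}
Suppose $\Red(d)=0$. The closed subsemigroup of the circle generated
by the numbers $\log p_a$ modulo 1 is a subgroup. It is infinite,
since the source is not lattice, so it is the whole circle. The proof
of Theorem \ref{thm:main} showed that $\Xi(P)$ is nonempty, closed,
and satisfies (\ref{eq:inv}). Hence $\Xi(P)=(0,\infty)$. For every
$\xi\in[\frac12,1)$ we may therefore partition $\X^d$ into classes $B$
with $\xi P(B)$ a power of two.

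Fix a large integer $t$. Call a class \emph{large} if
$\xi P(B)\ge2^{-t}$, and call a word \emph{heavy} if its probability
is at least $2^{-2t}$. There are $n=o(t^2/\log t)$ heavy words. By
(\ref{eq:light}), the other words have total probability
$O(t^22^{-2t})$, and the classes that are not large have total
probability $O(t^22^{-t})$. These estimates are uniform in $\xi$.

Suppose first that there are at most $t/4$ large classes. Since
$\xi=\sum_B\xi P(B)$, the number $\xi$ is within $O(t^22^{-t})$ of a
$t$-digit binary fraction with at most $t/4$ ones. There are at most
$2^{0.82t}$ such fractions.

Otherwise some large class $B$ contains at most $4n/t$ heavy words.
The number of possibilities for its set of heavy words is at most
$(n+1)^{4n/t}=2^{o(t)}$. Since $1/\xi=2^jP(B)$ for some $1\le j\le t$,
the number $1/\xi$ is within $O(t^22^{-t})$ of one of $2^{o(t)}$
values that do not depend on $\xi$.

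The two cases cover $[\frac12,1)$ by intervals whose total length
tends to zero as $t\to\infty$, a contradiction.
\end{pf}

\begin{corollary}\label{cor:geom}
\textit{For the geometric source $p_k=\alpha r^k$, $k\ge0$, and for
the two-sided geometric source $p_k=\alpha r^{|k|}$, $k\in\Z$, we have
$d^*=2$ whenever $\alpha\le1/4$.}
\end{corollary}
\begin{pf}
In both cases $T_k\ge q_k/\alpha$, so $d^*\le2$ by Theorem
\ref{thm:short}(a). Also $N(t)=O(t)$. By Theorem \ref{thm:count} it
remains to check that the sources are not lattice.

The normalization reads $\alpha+r=1$ in the first case and
$\alpha+\alpha r+r=1$ in the second. The numbers
$1,2^{1/g},\ldots,2^{(g-1)/g}$ are linearly independent over the
rationals, and all the terms are positive. So in a lattice source both
$\alpha$ and $r$ would be powers of two. In the first case this forces
$\alpha=1/2$. In the second it gives $(2^i+1)(2^j+1)=2^{i+j+1}$ with
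$i,j\ge1$, which is impossible by parity.
\end{pf}

\textit{Example (continued): For the one-sided source with
$1/4<\alpha<1/2$, the least delay is $2$ or $3$. The lower bound was
just proved. For the upper bound, take a two-letter word of
probability $q=\alpha^2r^k$. Its tail sum $T$ satisfies
\begin{equation*}
T/q\ge\alpha^{-2}+kr/(1-r)>1+\log(1/q),
\end{equation*}
so Theorem \ref{thm:short}(b) applies with $M=2$. The codes are also
useful for finite alphabets, since a perfect encoder bounds the length
for every sequence. If a geometric source with $\alpha\le1/4$ is
conditioned on its first $K$ letters, the same delay-two encoder has
redundancy at most $-\log(1-r^K)$.}

Heavier tails permit a delay of one letter, and the transition can be
located. Let $\Pr(X\ge k)=2^{-ck^\beta}$ for $k\ge0$, with
$0<\beta\le1$ and $0<c\le1/4$. The $p_k$ are nonincreasing. Since
$p_0=1-2^{-c}$, the source is non-lattice for all but countably many
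$c$. For these values of $c$,
\begin{equation*}
d^*=\begin{cases}1,&0<\beta\le1/2,\\ 2,&1/2<\beta\le1.\end{cases}
\end{equation*}
Indeed, $h_k=p_k/\Pr(X\ge k)$ satisfies
$h_k\le c((k+1)^\beta-k^\beta)\le1/4$, so $d^*\le2$. If $\beta>1/2$,
Theorem \ref{thm:count} applies with $d=1$ and $N(t)=O(t^{1/\beta})$.
If $\beta\le1/2$, then
$h_k(1+\log(1/h_k)+ck^\beta)\le\frac34+\frac1{32}<1$, which is the
condition of Theorem \ref{thm:short}(b) for $M=1$.

Lighter tails need a longer delay. A Poisson source has
$N(t)=O(t/\log t)$, and it is not lattice because $p_1p_3/p_2^2=2/3$.
Hence $3\le d^*<\infty$. In the same way, $4\le d^*<\infty$ for every
non-lattice uniformly quantized Gaussian source.

\section{Sources with Memory}\label{sec:memory}
Our constructions use only the conditional distribution of the next
letter or block. For instance, the proof of Theorem \ref{thm:short}(a)
gives a perfect encoder of delay two for any source, stationary or
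not, whose conditional letter distributions all satisfy
(\ref{eq:hazard}). For ergodic sources the converse carries over too.

Let $(X_n)_{n\in\Z}$ be stationary and ergodic, with $H(X_1)<\infty$.
Encoding starts at time 1, and $H$ now denotes the entropy rate. Let
$P_n$ be the conditional law of $X_{n+1},X_{n+2},\ldots$ given the
entire past up to time $n$. We call the source \emph{essentially
dyadic} if there is a measurable real function $h$ of laws such that
\begin{equation}\label{eq:cob}
\log P_0(X_1)+h(P_1)-h(P_0)\in\Z\quad\text{almost surely.}
\end{equation}
For a memoryless source this just means dyadic. For a Markov chain it
implies that the product of the transition probabilities around every
cycle is a power of two. Let $m^*$ be the least $m$ for which $P_0$
almost surely satisfies (\ref{eq:cond}).

\begin{theorem}\label{thm:memory}
\textit{For every stationary ergodic source with $H(X_1)<\infty$ that
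is not essentially dyadic, $m^*/2\le d^*\le6m^*-1$.}
\end{theorem}
\begin{pf}
Assume $\Red(d)=0$. Inequality (\ref{eq:chain}) remains true with
$P_{j\nu}$ in place of $P$ in the $j$th term. So for each $\nu$, some
encoder has a term that is at most $2^{-\nu}$. Shift that term to time
zero by stationarity. Since $\sum2^{-\nu}<\infty$, the hypothesis of
Lemma \ref{lem:limit}(b) holds almost surely for $Q=P_0$.

Let $\Theta_n$ be the set $\log\Xi(P_n)$ modulo 1. It is almost surely
a nonempty closed subset of the circle. Let $f_n(\theta)$ be the
distance from $\theta$ to $\Theta_n$. By Lemma \ref{lem:limit}(a),
this is a lower semicontinuous, hence measurable, function of $P_n$.
Put $L=\log P_0(X_1)$. As in (\ref{eq:inv}), we have
$\Theta_0+L\subseteq\Theta_1$, and so
\begin{equation*}
f_1(\theta+L)\le f_0(\theta).
\end{equation*}
Both sides are continuous in $\theta$, and their integrals have the
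same expectation. Almost surely, then, they are equal for all
$\theta$.

We now use the standard Fourier argument for circle extensions (see
\cite{furst}). The Fourier coefficients obey
\begin{equation*}
\hat f_1(k)=e^{-2\pi ikL}\hat f_0(k),
\end{equation*}
so by ergodicity each $|\hat f_0(k)|$ is almost surely constant. Let
$K$ be the set of $k$ for which this constant is nonzero.

Suppose $K$ generates $\Z$, and write $1=\sum n_kk$ as a finite
integer combination of members of $K$. Define $h$ by
\begin{equation*}
e^{2\pi ih(P_0)}=\prod_k\big(\hat f_0(k)/|\hat f_0(k)|\big)^{n_k}.
\end{equation*}
Then (\ref{eq:cob}) holds, contrary to assumption. Hence
$K\subseteq g\Z$ for some $g\ge2$, and $f_0$ has period $1/g$. So
$\Xi(P_0)$ is invariant under multiplication by the irrational number
$2^{1/g}$. Lemma \ref{lem:two} now gives $m^*\le2d$.

For the direct part, let $m=m^*<\infty$ and $M=3m$. The probability
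$P_0(X_1^M)$ is a product of three factors, one for each group of $m$
letters. Given all preceding letters, each factor is stochastically no
larger than a uniform variable. Replacing the factors by independent
uniform variables, from last to first, shows that the marginal of
$P_0$ on $\X^M$ is almost surely fine.

The encoder sees only a finite past, so it uses an approximation. For
each word $x$ of length $n$, choose a fine distribution $F_x$ on
$\X^M$ whose $\ell^1$ distance from $P(\cdot|x)$ is within $1/(n+1)$
of the infimum. By martingale convergence and stationarity, the
$\ell^1$ distance on $\X^M$ between $P(\cdot|X^n)$ and $P_n$ tends to
zero in probability. The same is therefore true of $F_{X^n}$ and
$P_n$.

Fix $0<\eta<1$ and any fine distribution $(g_i)$. After the word $x$,
use the list of weights
\begin{equation*}
(1-\eta)F_x(w)\quad\text{and}\quad\eta\,g_iP(w),
\qquad w\in\X^M,\ i\ge1 .
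\end{equation*}
This is a fine distribution. Indeed, the weights of size at most
$\eps$ in the two parts total at least $1-\eta$ and $\eta$ times the
right-hand side of (\ref{eq:fine}), respectively. Pack the list into
the bins of $\I(x)$, and let $\I(xw)$ be the longest interval
belonging to $w$. As before, the delay is at most $2M-1$.

If $W$ is the block following $X^n$, it increases $\log(1/|\I|)$ by
\begin{equation*}
\min\Big\{\log\frac1{(1-\eta)F_{X^n}(W)},\
\log\frac1{\eta\,g_1P(W)}\Big\}.
\end{equation*}
The second term is integrable, and its law does not depend on $n$. The
first differs from $-\log((1-\eta)P_n(W))$ by a quantity that tends to
zero in probability. By uniform integrability, the expected increase
is at most $MH-\log(1-\eta)+o(1)$. Thus
$\Red(2M-1)\le-\frac1M\log(1-\eta)$, and we let $\eta\to0$.
\end{pf}

\begin{corollary}
\textit{A stationary ergodic source over a finite alphabet that is not
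essentially dyadic has $\Red(d)>0$ for every $d$.}
\end{corollary}

\section{Summary}\label{sec:summary}
For non-dyadic memoryless sources of finite entropy, zero redundancy
is compatible with a hard delay limit exactly when the events on some
fixed number of letters take every probability in $[0,1]$. That number
gives the least delay up to an absolute constant factor, and an
arithmetic coder with reordered blocks attains the upper bound.
Geometric, Poisson and uniformly quantized Gaussian sources all
qualify. For one-sided and two-sided geometric sources with
$\alpha\le1/4$, the least delay is two letters. The same criterion,
conditioned on the past, governs stationary ergodic sources of finite
letter entropy that are not essentially dyadic.

The exact least delay remains open for Poisson and Gaussian sources,
and for non-dyadic geometric sources with $\alpha>1/4$. Theorem
\ref{thm:memory} also gives no converse for essentially dyadic sources
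with memory. Finally, it would be useful to know how quickly the
redundancy of the delay-two code vanishes with the precision of its
arithmetic, and what replaces (\ref{eq:cond}) for the cost channels of
\cite{savari}.

\begin{thebibliography}{99}
\bibitem{jelinek} F. Jelinek, \emph{Probabilistic Information Theory}.
McGraw-Hill, 1968.

\bibitem{gallager} R. G. Gallager, unpublished lecture notes, as cited
in \cite{szf}.

\bibitem{savari} S. A. Savari and R. G. Gallager, ``Arithmetic coding
for finite-state noiseless channels,'' \emph{IEEE Trans. Inf. Theory},
vol. 40, pp. 100--107, 1994.

\bibitem{szf} O. Shayevitz, R. Zamir, and M. Feder, ``Bounded expected
delay in arithmetic coding,'' in \emph{Proc. IEEE Int. Symp. Inf.
Theory}, 2006. arXiv:cs/0604106.

\bibitem{smfz} O. Shayevitz, E. Meron, M. Feder, and R. Zamir, ``Delay
and redundancy in lossless source coding,'' \emph{IEEE Trans. Inf.
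Theory}, vol. 60, pp. 5470--5485, 2014. arXiv:1012.4225.

\bibitem{golomb} S. W. Golomb, ``Run-length encodings,'' \emph{IEEE
Trans. Inf. Theory}, vol. 12, pp. 399--401, 1966.

\bibitem{gvv} R. G. Gallager and D. C. Van Voorhis, ``Optimal source
codes for geometrically distributed integer alphabets,'' \emph{IEEE
Trans. Inf. Theory}, vol. 21, pp. 228--230, 1975.

\bibitem{msw} N. Merhav, G. Seroussi, and M. J. Weinberger, ``Optimal
prefix codes for sources with two-sided geometric distributions,''
\emph{IEEE Trans. Inf. Theory}, vol. 46, pp. 121--135, 2000.

\bibitem{bcsv} F. Bassino, J. Cl\'ement, G. Seroussi, and A. Viola,
``Optimal prefix codes for pairs of geometrically distributed random
variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, pp. 2375--2395,
2013.

\bibitem{kakeya} S. Kakeya, ``On the partial sums of an infinite
series,'' \emph{Sci. Rep. T\^ohoku Imp. Univ.}, vol. 3, 1914.

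\bibitem{bbcp} D. H. Bailey, J. M. Borwein, R. E. Crandall, and C.
Pomerance, ``On the binary expansions of algebraic numbers,''
\emph{J. Th\'eor. Nombres Bordeaux}, vol. 16, pp. 487--518, 2004.

\bibitem{hilbert} D. Hilbert, ``Beweis f\"ur die Darstellbarkeit der
ganzen Zahlen durch eine feste Anzahl $n$-ter Potenzen (Waringsches
Problem),'' \emph{Math. Ann.}, vol. 67, pp. 281--300, 1909.

\bibitem{desh} J.-M. Deshouillers, ``Probl\`eme de Waring avec
exposants non entiers,'' \emph{Bull. Soc. Math. France}, vol. 101,
pp. 285--295, 1973.

\bibitem{ky} D. E. Knuth and A. C. Yao, ``The complexity of nonuniform
random number generation,'' in \emph{Algorithms and Complexity: New
Directions and Recent Results}. Academic Press, 1976, pp. 357--428.

\bibitem{furst} H. Furstenberg, ``Strict ergodicity and transformation
of the torus,'' \emph{Amer. J. Math.}, vol. 83, pp. 573--601, 1961.
\end{thebibliography}

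\end{document}
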